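# A Second Order Method of Subexponential Cost for Fixed Tolerances and Bounded, Exponentially Rough Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized method for finding a point at which a function on $\mathbb R^n$, bounded below, has gradient of norm at most $\varepsilon$ and no Hessian eigenvalue below $-\gamma$. Suppose that $\varepsilon$, $\gamma$, the initial gap in function value and a bound on the norm of the Hessian are fixed, and that the Lipschitz constant of the Hessian is at most $2^{\mathrm{poly}(n)}$. Then the method uses $\exp(O(n^{3/4}\log n))$ evaluations in expectation, whereas the usual estimates are exponential in $n$ or worse. When the Hessian bound is a sufficiently large constant multiple of $\gamma$, every randomized method needs $\exp(\Omega(\sqrt n))$ evaluations on such a class. The cost of avoiding saddle points is then neither polynomial nor exponential.

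## Introduction

A weakness of the known methods for avoiding saddle points is that they trust negative curvature only as far as the Hessian stays nearly constant. Mukai and Polak [13] showed that a descent method which uses an eigenvector of the Hessian accumulates only at points satisfying the second order necessary conditions. Their theorem requires only continuity of the Hessian, and it gives no bound on the work. Later analyses [4], [14] give a bound of order $\rho^2/\gamma^3$, where $\rho$ is the Lipschitz constant of the Hessian and $\gamma$ is the curvature tolerance. This is optimal when the dimension may grow polynomially with that quantity [2], [5]. However, $\rho$ is exponential in the number of length scales on which the Hessian varies. Recent work removes $\rho$ by accepting a weaker condition, on averages of nearby Hessians [7], [12]. We ask instead what the original, pointwise condition costs when the Hessian is bounded and $\rho$ is as large as $2^n$, or larger. To our knowledge, no bound subexponential in $n$ was available.

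Our algorithm applies the eigenvector step of [13] to a randomly perturbed function, inside a recursion over length scales. At each scale it first tries to anticipate the outcome of the recursion by randomized Newton steps. These succeed unless the gradient is strongly nonlinear at that scale. The main new tool, Proposition 1, shows that there are few such scales outside a set of exponentially small volume. It is a large deviation estimate for a square function of Dorronsoro's type [6], in the heat flow form studied by Hytönen and Naor [9]. A random linear term keeps the relevant points away from the exceptional set, as in the Alexandrov–Bakelman–Pucci argument and Jensen's lemma [10]. The count of recursive calls resembles Parys's count for parity games [15].

Let $L$ bound the norm of the Hessian, and let $N$ be the number of dyadic scales defined in (2) below, which is roughly $\log(\rho\varepsilon/\gamma^2)$. We show that if $1\le L/\gamma\le\sqrt n$ and $N\le e^n$, then the expected number of evaluations is at most
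$$\Big(1+\frac{\gamma\,(f(x_0)-\inf f)}{\varepsilon^2}\Big)\,(2nN)^{C\sqrt{L/\gamma}\;n^{3/4}} .$$
We also prove a lower bound of $2^{c\sqrt n}$ with $L/\gamma$ an absolute constant and $\rho=2^{\sqrt n}$. These results concern moderate tolerances, unlike the PLS-hardness results in [11]. The gap between the exponents $1/2$ and $3/4$ remains open, and the method is not proposed for practical computation.

## 2. Preliminaries

We consider the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f$ is of class $C^2$, with gradient $g$ and Hessian $H$. An *evaluation* returns $f$, $g$ and $H$ at one point. Tolerances $\varepsilon,\gamma>0$ and a starting point $x_0$ are given.

We write $\|\cdot\|$ for Euclidean and operator norms, and $|\cdot|_F$ for the Frobenius norm of a matrix or tensor. $B(x,s)$ is a closed ball, and $Z$ is a standard Gaussian vector. The letter $C$ denotes absolute constants, which may change from line to line.

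**Definition 1:** A point $x$ is *desirable* if $\|g(x)\|\le\varepsilon$ and $H(x)\succeq-\gamma I$. ¤

**Assumption 1:** The gap $\Gamma=f(x_0)-\inf f$ is finite. Numbers $L$ and $r>0$ are known such that $\|H(x)\|\le L$ for all $x$, and $\|H(x)-H(y)\|\le\gamma/4$ whenever $\|x-y\|\le r$. The quantities
$$\kappa=L/\gamma,\qquad N=\max\{1,\lceil\log_2(\varepsilon/(\gamma r))\rceil\}\tag{2}$$
satisfy $1\le\kappa\le\sqrt n$ and $N\le e^n$. ¤

If $H$ is $\rho$-Lipschitz, one may take $r=\gamma/(4\rho)$. After replacing $f(x)$ by $\gamma\varepsilon^{-2}f(\varepsilon x/\gamma)$, we may assume that
$$\varepsilon=\gamma=1,\qquad L=\kappa,\qquad r\ge2^{-N}.\tag{3}$$
The gap becomes $\gamma\Gamma/\varepsilon^2$. We use this normalization in all proofs.

For a Lipschitz map $G:\mathbb R^n\to\mathbb R^n$, let $G_t(x)=\mathbb E\,G(x+\sqrt tZ)$. We measure the nonlinearity of $G$ at $y$, on the scale $\sqrt t$, by
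$$\alpha(y,t)=t\,\mathbb E\,|\nabla^2G_t(y+\sqrt tZ)|_F^2+\frac1t\|G_{2t}(y)-G(y)\|^2 .\tag{4}$$
Adding an affine map to $G$ does not change $\alpha$.

**Proposition 1:** If $G$ is $\Lambda$-Lipschitz and $\ell\ge0$, then
$$\int_0^{1/n}\alpha(y,t)\,\frac{dt}t\le C\Lambda^2(n+\ell)\tag{5}$$
for all $y\in B(0,3)$ outside a set of relative volume at most $e^{-\ell}$.

*Comment:* We shall take $\ell$ of order $n$, so it is essential that $n$ and $\ell$ are added in (5), and not multiplied.

*Proof:* Let $y$ be uniformly distributed on a subset of $B(0,3)$ of relative volume at least $e^{-\ell}$. It suffices to bound the expectation of the left side of (5) by the right side, since the subset can be taken to be the set where (5) fails.

Let $Y_t$ be a Brownian motion started at $y$, and let $p_t$ be its density. Put
$$M_t=\nabla G_t,\quad V_t=\Delta G_t,\quad S_t=M_t^TM_t,\quad b_t=\nabla\log p_t,\quad R_t=\frac{\nabla^2p_t}{p_t}=\nabla^2\log p_t+b_tb_t^T .$$
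With all these fields evaluated at $Y_t$, define
$$\mu(t)=\mathbb E|M_t|_F^2,\qquad q(t)=\mathbb E|\nabla M_t|_F^2,\qquad v(t)=\mathbb E\|V_t\|^2,$$
$$\mathcal I(t)=\mathbb E\|b_t\|^2,\qquad u(t)=\mathbb E\langle S_t,R_t\rangle,\qquad w(t)=\mathbb E\langle V_t,M_tb_t\rangle .$$
Fix $0<t_0<\tau=1/n$. Integrals in $t$ without limits are over $[t_0,\tau]$. Set $\mathcal E=n+\int\mathcal I$ and $\mathcal Q=\int q$.

(i) *Elementary bounds.* For a vector $b$, the directional derivative of $M_t$ is
$$\partial_bM_t(x)=t^{-1/2}\,\mathbb E[(\nabla G(x+\sqrt tZ)b)Z^T].$$
Bessel's inequality therefore gives
$$|\partial_bM_t|_F\le\Lambda\|b\|/\sqrt t .\tag{6}$$
Writing $Y_t=y+\sqrt tZ$, we have $b_t=-\mathbb E[Z\mid Y_t]/\sqrt t$ and $R_t=\mathbb E[ZZ^T-I\mid Y_t]/t$. Since $0\preceq S_t\preceq\Lambda^2I$,
$$\mu\le n\Lambda^2,\qquad q,\ |u|\le n\Lambda^2/t,\qquad \mathcal I\le n/t .\tag{7}$$

We use two classical identities (see [16]): the differential entropy of $Y_t$ has derivative $\mathcal I/2$, and $-\mathcal I'=\mathbb E|\nabla^2\log p_t|_F^2$. The entropy of $Y_{t_0}$ is at least that of $y$, hence at least $n\ln(6/\sqrt n)-\ell$. Since $\mathbb E\|Y_\tau\|^2\le10$, the entropy of $Y_\tau$ is at most $\frac n2\ln(20\pi e/n)$. Consequently,
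$$\mathcal E\le3n+2\ell,\qquad \int t\,(-\mathcal I')\,dt\le t_0\mathcal I(t_0)+\int\mathcal I\le\mathcal E .\tag{8}$$

(ii) *Integration by parts.* The derivatives of $G_t$ are bounded and $p_t$ is a Schwartz function, so no boundary terms arise. We sum over repeated indices. Since $\partial_kM_{ai}=\partial_iM_{ak}$,
$$X:=\int_{\mathbb R^n} M_{ai}\,\partial_kM_{ai}\,\partial_kp_t=\int_{\mathbb R^n} M_{ai}\,\partial_iM_{ak}\,\partial_kp_t=-w-u .$$
The quantity $\mathbb E\langle M_t,\Delta M_t\rangle$ equals $-q-X$. Because $\Delta M_t=\nabla V_t$, it also equals $-v-w$. The heat equations for $M_t$ and $p_t$ give $\mu'=\mathbb E\langle M_t,\Delta M_t\rangle-X$. Hence
$$v=u-\mu',\qquad q=v+2w+u\le2v+\Lambda^2\mathcal I+u .$$
Integrating in $t$, we obtain
$$\int v\le\int u+n\Lambda^2,\qquad \mathcal Q\le3\int u+2\Lambda^2\mathcal E .\tag{9}$$

(iii) *The integral of $u$.* Differentiation commutes with convolution, so $\mathbb E[R_t(Y_t)\mid Y_{2t}]=R_{2t}(Y_{2t})$. Put $D(t)=\mathbb E|M_t(Y_t)-M_{2t}(Y_{2t})|_F^2$. Then
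$$u(t)-u(2t)=\mathbb E\langle S_t(Y_t)-S_{2t}(Y_{2t}),R_t(Y_t)\rangle\le2\Lambda\sqrt{D(t)\,(-\mathcal I'(t))}+\Lambda^2\mathcal I(t).\tag{10}$$

In reversed time, $Y_t$ is a Brownian motion with drift $b_t$ [8]. Apply Itô's formula to $M_t(Y_t)$ in reversed time. The time derivative cancels the Laplacian, leaving a stochastic integral of $\nabla M_t$ and the drift $\partial_{b_t}M_t$. The Itô isometry, (6) and the Cauchy–Schwarz inequality give
$$D(t)\le2\int_t^{2t}(q+\Lambda^2\mathcal I)\,ds .$$
By (7), it follows that $\int D(t)\,dt/t\le2(\mathcal Q+2\Lambda^2\mathcal E)$.

A change of variable and (7) also give
$$\int u\le2\int(u(t)-u(2t))\,dt+2n\Lambda^2 .$$
We insert (10), and use the Cauchy–Schwarz inequality and (8):
$$\int u\le4\Lambda\sqrt{2(\mathcal Q+2\Lambda^2\mathcal E)\,\mathcal E}+2\Lambda^2\mathcal E .$$
Since $\mathcal Q$ is finite, this and (9) imply $\mathcal Q+\int v\le C\Lambda^2(n+\ell)$. The bound is independent of $t_0$, so we let $t_0\to0$.

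(iv) *Conclusion.* The first term of (4) contributes $\int_0^\tau q$ to the expectation. For the second,
$$G_{2t}(y)-G(y)=\int_0^t\Delta G_{2s}(y)\,ds,\qquad \Delta G_{2s}(y)=\mathbb E[V_s(Y_s)\mid y].$$
By the inequalities of Hardy and Jensen, it contributes at most $4\int_0^\tau v$. ¤

From now on, $W=(\Xi+\Xi^T)/\sqrt{2n}$, where $\Xi$ is an $n\times n$ matrix of independent standard Gaussians. Since $\mathbb E\|\Xi\|\le2\sqrt n$, we have $\mathbb P(\|W\|>30)\le1/10$. We need the following published estimate.

**Proposition 2** ([1])**:** For every symmetric matrix $A$ and every interval $J$, the expected number of eigenvalues of $A+W$ in $J$ is at most $Cn|J|$. ¤

## 3. The Algorithm: Statement and Convergence

Let $K=2^k$ be the least power of two with $K\ge200n\kappa N$. Set
$$s_j=K^{-j},\qquad \Lambda=5\kappa,\qquad \eta=\kappa^{1/2}n^{-1/4},\qquad d=\lceil n\eta\rceil,$$
$$T=K^{3d+14},\qquad m=10\,TK^{C_0d},$$
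where $C_0$ is the absolute integer constant of Lemma 4 below.

The set
$$\mathcal Z=\bigcup_{j=1}^N\big(s_j\mathbb Z+[-4s_{j+1},4s_{j+1}]\big)$$
has period $s_1$ and density $\nu\le8N/K$. Let $\varphi$ be an $s_1$-periodic $C^{1,1}$ function with $\varphi''=(\kappa+2)(\nu-\mathbf 1_{\mathcal Z})$ almost everywhere. Then $\varphi''\le1/8$ and $|\varphi'|\le s_1/8$.

The algorithm works in phases. In each phase it draws $W$ and an independent vector $a$, uniform in $B(0,1/32)$, and descends on
$$h(x)=f(x)+\tfrac18\|x\|^2+\tfrac1{480}\langle x,Wx\rangle+\sum_{i=1}^n\varphi(x_i)-\langle a,x\rangle .\tag{11}$$
When $\|W\|\le30$, the Hessian of the two quadratic terms lies between $I/8$ and $3I/8$. In that case:

- $\nabla h$ is $\Lambda$-Lipschitz;
- $\nabla^2(h-f)\preceq I/2$;
- $\partial_i^2h\le-1$ wherever $x_i$ is interior to $\mathcal Z$.

By the last property, any point near a wall of the grid $s_j\mathbb Z^n$ offers a definite decrease in $h$.

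**Procedure Probe$(j,x)$**

*Step 0:* Draw $U$ uniformly from $[0,1]$. Set $z=x$ and $i=0$.

*Step 1:* Set $t=Ks_j^2\,2^{-i-U}$. Draw $Y$ and $Y'$ independently from $\mathcal N(z,tI)$.

*Step 2:* With fresh standard Gaussian vectors $Z_l,Z_l'$, compute
$$\hat G=\frac1n\sum_{l=1}^n\nabla h(Y+\sqrt tZ_l),\qquad \hat A=\frac1n\sum_{l=1}^n\nabla^2h(Y'+\sqrt tZ'_l),$$
and set
$$z=Y-(\hat A^2+\eta^2I)^{-1}\hat A\hat G .\tag{12}$$

*Step 3:* If $i=9k-1$, return $Y$. Otherwise increase $i$ by one and go to Step 1. ¤

**Procedure Descend$(j,x)$**, for $1\le j\le N+1$

*Step 1:* If $j\le N$, go to Step 2. If $H(x)\succeq-I$, stop the entire algorithm with output $x$. Otherwise, take a unit eigenvector $e$ for the least eigenvalue of $H(x)$, with $\langle\nabla h(x),e\rangle\le0$, and return $x+s_{N+1}e$.

*Step 2:* Let $Q$ be a closed cube of the grid $s_j\mathbb Z^n$ containing $x$. Run Probe$(j,x)$ independently $m$ times. Replace $x$ by a point with least $h$ among $x$ and those outputs which lie in $Q$.

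*Step 3:* Do the following $K^2$ times.

(a) If some coordinate $x_i$ is within $2s_{j+1}$ of $s_j\mathbb Z$, change it by $\pm2s_{j+1}$, with the sign chosen so that $\pm\partial_ih(x)\le0$, and return the resulting point.

(b) If $\|\nabla h(x)\|>2\Lambda s_{j+1}$, return $x-s_{j+1}\nabla h(x)/\|\nabla h(x)\|$.

(c) Replace $x$ by Descend$(j+1,x)$.

*Step 4:* Return $x$. ¤

We call $j$ the *level* of a call of Descend.

**Algorithm**

*Data:* $x_0$, $\kappa$, $N$.

*Step 0:* Set $x=x_0$.

*Step 1:* Begin a phase. Translate the coordinates so that $x=0$, and draw $a$ and $W$. If $\|W\|>30$, abandon the phase.

*Step 2:* Replace $x$ by Descend$(1,x)$ repeatedly, until $\|x\|>1$ or $K^4$ replacements have been made. If this would require more than $T$ calls of Descend, counting all levels, abandon the phase just before call $T+1$.

*Step 3:* Go to Step 1. ¤

*Comment:* To abandon a phase means to restore its starting point and go to Step 1.

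**Lemma 1:** If Descend$(j,x)$ returns a point $z$, then
$$h(z)\le h(x)-s_{j+1}^2,\qquad \|z-x\|_\infty\le2s_j .\tag{13}$$
The value of $h$ at the current point never increases during the call. If $j\le N$, every call nested in it starts in $Q$, at distance more than $s_{j+1}$ from the boundary of $Q$.

*Proof:* We use downward induction on $j$. For $j=N+1$ we have $s_{N+1}\le r$. The second derivative of $h$ along the step is therefore at most $-1+\frac14+\frac12$, and the decrease is at least $s_{N+1}^2/8\ge s_{N+2}^2$.

Let $j\le N$. In (a), the moving coordinate remains in $\mathcal Z$, so the decrease is at least $2s_{j+1}^2$. In (b), it is at least $\frac32\Lambda s_{j+1}^2$. If Step 4 is reached, the total decrease is at least $K^2s_{j+2}^2=s_{j+1}^2$.

A call in (c) starts more than $2s_{j+1}$ from the boundary of $Q$, and hence returns a point of $Q$. Calls nested in it start within $s_{j+1}$ of its starting point in the maximum norm. This proves the last assertion. It also gives $\|z-x\|_\infty\le s_j+2s_{j+1}\le2s_j$. ¤

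**Theorem 1:** Under Assumption 1 and (3), every phase which is not abandoned either stops at a desirable point or decreases $f$ by at least $1/64$.

*Proof:* Every call starts in $B(0,1+\sqrt n\,s_1)\subset B(0,2)$. If the algorithm stops at $x$, then $H(x)\succeq-I$. Since the test (b) at level $N$ did not cause a return,
$$\|g(x)\|\le2\Lambda s_{N+1}+\tfrac34+\tfrac18\sqrt n\,s_1+\tfrac1{32}\le1 .$$

Otherwise, let $x$ be the last point of the phase. By (11),
$$f(0)-f(x)\ge h(0)-h(x)+\tfrac1{16}\|x\|^2-\tfrac1{32}\|x\|-\tfrac1{64}.$$
If $\|x\|>1$, the right side is at least $1/64$. If $\|x\|\le1$, then $h(0)-h(x)\ge K^4s_2^2=1$, and the same conclusion holds. ¤

## 4. Global Rate of Convergence

Without the probes, a phase might need $K^{2N}$ calls. We now show that with them it is unlikely to be abandoned.

Fix a phase, and let $\alpha$ be given by (4) with $G=\nabla h$. It does not depend on $a$ or $W$, and it is also the function associated with the $\Lambda$-Lipschitz map $\nabla(f+\sum_i\varphi(x_i))$. For a symmetric matrix $A$ with eigenvalues $\lambda_i$, put
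$$\Phi(A)=\sum_i\Big(\frac{\eta^2}{\lambda_i^2+\eta^2}\Big)^2 .$$
This is a smoothed count of the eigenvalues in $[-\eta,\eta]$. By the Hoffman–Wielandt inequality,
$$|\sqrt{\Phi(A)}-\sqrt{\Phi(A')}|\le|A-A'|_F/\eta .\tag{14}$$
Probe$(j,\cdot)$ uses variances in $I_j=[s_{j+4}^2,Ks_j^2]$, and $\int_{I_j}dt/t=9\ln K$. Define
$$A_t(y)=\nabla G_{2t}(y),\qquad \alpha_j(y)=\int_{I_j}\alpha(y,t)\frac{dt}t,\qquad \Phi_j(y)=\int_{I_j}\Phi(A_t(y))\frac{dt}t .$$

**Lemma 2:** Suppose that $\|W\|\le30$ and $\|\nabla h(y)\|\le3\Lambda\sqrt t$. Let $Y,Y'$ be independent with law $\mathcal N(y,tI)$, and let $z$ be computed from them by (12). Then
$$\frac1t\,\mathbb E\|z-y\|^2\le C\Big(\Phi(A_t(y))+\frac{\alpha(y,t)+\kappa^2}{\eta^2}\Big).\tag{15}$$

*Proof:* Write $Y=y+\sqrt tZ$, $A=A_t(y)$ and $\alpha=\alpha(y,t)$. We have $A=\mathbb E\nabla G_t(Y)$ and $G_{2t}(y)=\mathbb E\,G_t(Y)$. Two applications of the Gaussian Poincaré inequality give
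$$\mathbb E|\nabla G_t(Y)-A|_F^2\le\alpha,\qquad \mathbb E\|G_t(Y)-G(y)-\sqrt tAZ\|^2\le t\alpha .$$
Each average in Step 2 of Probe has $n$ terms, so
$$\mathbb E\|\hat G-G_t(Y)\|^2\le\Lambda^2t,\qquad \mathbb E|\hat A-A|_F^2\le\alpha+\Lambda^2 .$$
The matrix $\hat A$ is independent of $Z$. Hence the vector
$$\xi=\hat G-\sqrt t\hat AZ=(\hat G-G_t(Y))+(G_t(Y)-G(y)-\sqrt tAZ)+G(y)+\sqrt t(A-\hat A)Z$$
satisfies $\mathbb E\|\xi\|^2\le Ct(\alpha+\Lambda^2)$. By (12),
$$z-y=\sqrt t\,\eta^2(\hat A^2+\eta^2I)^{-1}Z-(\hat A^2+\eta^2I)^{-1}\hat A\xi .$$
The second term has norm at most $\|\xi\|/(2\eta)$. The first has mean square $t\,\mathbb E\Phi(\hat A)$, and (14) gives $\mathbb E\Phi(\hat A)\le2\Phi(A)+2(\alpha+\Lambda^2)/\eta^2$. ¤

Set $\ell=\ln(20N^2(288\Lambda)^n)$. Assumption 1 and the choice of $\eta$ imply
$$n\le\ell\le Cn\ln(2\kappa),\qquad \frac{\kappa^2}{\eta^2}\le d,\qquad \frac{\kappa^2n}{d\eta^2}\le d .\tag{16}$$

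**Definition 2:** A point $y\in B(0,3)$ is *regular* if
$$\sum_{j=1}^N\alpha_j(y)\le C_1\kappa^2\ell\qquad\text{and}\qquad \Phi_j(y)\le C_1d\ln K\quad(1\le j\le N).$$
Level $j$ is *quiet* at $y$ if $\alpha_j(y)\le C_1\kappa^2\ell/d$. Here $C_1$ is a sufficiently large absolute constant. ¤

At a regular point, all but at most $d$ levels are quiet. Regularity depends on $W$, but not on $a$.

**Lemma 3:** With probability at least $8/10$, we have $\|W\|\le30$ and the following holds. For every $J\in\{2,\dots,N+1\}$ and every $y\in B(0,2)$ with $\|\nabla h(y)\|\le2\Lambda s_J$, the ball $B(y,s_J)$ contains a regular point.

*Proof:* Let $\mathcal B$ be the set of points of $B(0,3)$ which are not regular. The intervals $I_j$ lie in $(0,1/n]$, and no point belongs to more than five of them. By Proposition 1, the first condition of Definition 2 fails on a set of relative volume at most $e^{-\ell}$.

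Fix $y$ and $j$. Each $A_t(y)$ is the sum of a deterministic matrix and $W/240$. Proposition 2 therefore gives $\mathbb E\Phi_j(y)\le Cn\eta\ln K$. By (14), $\sqrt{\Phi_j(y)}$ is a Lipschitz function of $\Xi$, with constant at most $C\eta^{-1}\sqrt{(\ln K)/n}$. Gaussian concentration shows that, with probability at least $1-e^{-\ell}$,
$$\Phi_j(y)\le C\Big(n\eta+\frac{\ell}{n\eta^2}\Big)\ln K\le C_1d\ln K,$$
where we used (16). By Fubini's theorem,
$$\mathbb E\operatorname{vol}\mathcal B\le(N+1)e^{-\ell}\operatorname{vol}B(0,3).$$

Now fix $s=s_J$, and let $\mathcal V$ be the volume of $\{z\in\mathcal B:\|\nabla h(z)\|\le3\Lambda s\}$. Given $W$ and $z$, the last inequality confines $a$ to a ball of radius $3\Lambda s$. Hence
$$\mathbb E\mathcal V\le(96\Lambda s)^n\,\mathbb E\operatorname{vol}\mathcal B\le(N+1)e^{-\ell}(288\Lambda)^n\operatorname{vol}B(0,s)\le\frac{\operatorname{vol}B(0,s)}{10N}.$$
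If $\|W\|\le30$ and the assertion fails for this $J$, then $\mathcal V\ge\operatorname{vol}B(0,s)$. This has probability at most $1/(10N)$. We sum over $J$ and add $\mathbb P(\|W\|>30)$. ¤

**Lemma 4:** There is an absolute integer constant $C_0$ with the following property. Suppose that $\|W\|\le30$, that $y$ is regular, and that level $j$ is quiet at $y$. Suppose also that $\|\nabla h(y)\|\le3\Lambda s_{j+4}$ and $\|x-y\|\le2\sqrt n\,s_j$. Then Probe$(j,x)$ returns a point of $B(y,s_{j+3})$ with probability at least $K^{-C_0d}$.

*Proof:* Compare the probe with an ideal one, in which Step 1 always draws $Y,Y'$ from $\mathcal N(y,tI)$. The last value of $t$ is at most $2s_{j+4}^2$, and $K^2\ge4n$. By Markov's inequality, the ideal output lies in $B(y,s_{j+3})$ with probability at least $1/2$.

Let $z_i,t_i$ be the values of $z,t$ in Step 1 of iteration $i$. By the chain rule, the relative entropy of the ideal run with respect to the real run is
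$$\mathcal D=\sum_i\mathbb E_{\rm ideal}\,\frac{\|z_i-y\|^2}{t_i}.$$
The term $i=0$ is at most $8n/K\le1$. Since $t_{i+1}=t_i/2$, Lemma 2 bounds the other terms. Averaging over $U$ turns their sum into an integral over $I_j$, and so
$$\mathcal D\le1+C\Big(\Phi_j(y)+\frac{\alpha_j(y)+\kappa^2\ln K}{\eta^2}\Big)\le Cd\ln K$$
by Definition 2 and (16).

If $p$ is the probability of success of the real probe, the data processing inequality gives $\mathcal D\ge\frac12\ln(1/p)-\ln2$. Thus $p\ge e^{-2\mathcal D}/4$. ¤

**Lemma 5:** Conditionally on the preceding phases, a phase is abandoned with probability at most $3/10$.

*Proof:* Consider a call at a level $j\le N$, starting at $x$. Let $\hat x$ be the point selected in its Step 2. Let $p$ be the conditional probability that one more run of Probe$(j,x)$ would give a point $z\in Q$ with $h(z)<h(\hat x)$.

Given the history before the call, the $m+1$ probes are exchangeable. Hence $\mathbb Ep\le1/(m+1)$, and $\mathbb P(p\ge K^{-C_0d})\le1/(10T)$. With probability at least $7/10$, therefore, the conclusion of Lemma 3 holds and
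$$p<K^{-C_0d}\quad\text{for every such call among the first }T.\tag{17}$$
We show that in this event the phase is not abandoned.

Give a call at level $J$ the address $(i_0,i_1,\dots,i_{J-1})$. Here $i_0\le K^4$ is the number of its level 1 ancestor within the phase. For $j\ge1$, $i_j\le K^2$ is the number of its level $j+1$ ancestor among the calls made directly by its level $j$ ancestor. A call counts as its own ancestor. We say that level $j\ge1$ is a *repeat* if $i_j\ge2$.

Take any of the first $T+1$ calls, with level $J\ge2$ and starting point $y$. By the test (b) in its parent, $\|\nabla h(y)\|\le2\Lambda s_J$. Lemma 3 supplies a regular point $\tilde y\in B(y,s_J)$. We claim that no repeat $j\le J-4$ is quiet at $\tilde y$.

Suppose that one is, and let $x,\hat x,Q$ belong to the level $j$ ancestor. This ancestor has already completed a call at level $j+1$. By Lemma 1,
$$h(y)\le h(\hat x)-s_{j+2}^2 .$$
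We have $\|\nabla h(\tilde y)\|\le3\Lambda s_{j+4}$ and $\|x-\tilde y\|\le2\sqrt n\,s_j$. By Lemma 4, a further probe from $x$ lands in $B(y,2s_{j+3})$ with probability at least $K^{-C_0d}$. This ball lies in $Q$ by Lemma 1, and every point $z$ in it satisfies
$$h(z)\le h(y)+6\Lambda s_{j+3}^2<h(\hat x).$$
This contradicts (17) and proves the claim.

Each of the first $T+1$ calls thus has at most $d+3$ repeats. The number of addresses with this property is at most
$$(N+1)K^4(NK^2)^{d+3}\le K^{3d+14}=T .$$
Distinct calls have distinct addresses, so call $T+1$ is never required. ¤

**Theorem 2:** Under Assumption 1, the Algorithm stops with probability one, and its output is desirable. The expected number of evaluations is at most
$$\Big(1+\frac{\gamma\Gamma}{\varepsilon^2}\Big)(2nN)^{C\sqrt\kappa\,n^{3/4}} .\tag{18}$$
In particular, suppose that $L\ge\gamma$, $\varepsilon$, $\Gamma$ and $b$ are fixed, and that $H$ has Lipschitz constant at most $2^{n^b}$. Then the expected number is $\exp(O(n^{3/4}\log n))$ as $n\to\infty$.

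*Proof:* By Theorem 1, at most $1+64\gamma\Gamma/\varepsilon^2$ phases are not abandoned. By Lemma 5, the expected total number of phases is at most $10/7$ times this number. A phase uses at most $CT(mkn+K^2)\le K^{Cd}$ evaluations. Finally, $K\le400n^{3/2}N$ and $d\le2\sqrt\kappa\,n^{3/4}$. ¤

For $N$ and $\gamma\Gamma/\varepsilon^2$ polynomial in $n$, the bound (18) remains subexponential when $L/\gamma\le n^{1/2-c}$ for a fixed $c>0$.

## 5. A Lower Bound

We finally show that (18) cannot be replaced by a polynomial in $n$ and $N$. The argument reveals hidden parameters one at a time, as in [3]. A recursion allows the same coordinates to be used many times.

**Theorem 3:** There are absolute constants $L_0,c>0$ such that the following holds for all large $n$. For every randomized method using at most $2^{c\sqrt n}$ evaluations, there is a $C^\infty$ function $f$ on $\mathbb R^n$ such that:

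(a) $|f|\le1$, $\|H\|\le L_0$, and $H$ is $2^{\sqrt n}$-Lipschitz;

(b) with probability at least $2/3$, the Hessian at the output has an eigenvalue at most $-2$.

*Proof:* The notation in this proof is independent of Sections 3 and 4. Fix three smooth functions:

- $\psi$ is 1-periodic, takes values in $[0,1]$, has mean at least $1/2$, and satisfies $\psi''=-8$ wherever $\psi\ge1/8$. It is obtained by rounding the periodic extension of $4s(1-s)$ near the integers.
- $\theta$ takes values in $[0,1]$, equals 1 on $(-\infty,1/8]$, and vanishes on $[1/5,\infty)$.
- $\Theta$ is concave, has derivative 1 on $(-\infty,1/5]$, and vanishes on $[1/4,\infty)$.

(i) *Construction.* Let $D\ge1$ and $k=32D$. We use two blocks of $k$ coordinates at each level $0,\dots,D-1$, and one block at level $D$. Put $b_m=(4c_1^2)^{m-D-1}$, where $c_1$ is a large absolute constant. A *lock* on a block of level $m$ is a function
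$$w(x)=\frac1k\sum_{i\in\text{block}}\psi\big(x_i\sqrt{k/b_m}+\omega_i\big),$$
with independent uniform phases $\omega_i\in[0,1]$. Different locks have independent phases. A lock is *closed* at $x$ if $w(x)>1/4$. For a fixed $x$, Hoeffding's inequality shows that this fails with probability at most $e^{-k/8}$. Define
$$[w;F,\tilde F]_M=c_1M\,\Theta(w)+(1-\theta(w))F+\theta(w)\tilde F .$$

We construct functions $F_m$, each with a last lock $w$ on a prescribed block of level $m$. Set $F_0=b_0w$. For $m\ge1$, take independent copies $F',F''$ of $F_{m-1}$. Their last locks $w',w''$ are placed on the two different blocks of level $m-1$, and they share all lower blocks. Set
$$F_m=\big[w';F',\,[w'';F'',b_mw]_{b_m}\big]_{2c_1b_m},\qquad f=F_D .\tag{19}$$
By induction, $|F_m|\le4c_1^2b_m$, so $|f|\le1$. Also, in each bracket both functions are bounded in absolute value by the subscript $M$.

(ii) *Curvature.* We can write $F_m=E+\chi b_mw$, where $E$ and $\chi$ do not depend on the block of $w$. Here $\chi=1$ for $m=0$, and $\chi=\theta(w')\theta(w'')$ otherwise. We claim that, for $m\ge1$,
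$$\max(w',w'')\ge1/8\ \Longrightarrow\ \partial_i^2F_m\le-2\text{ for some coordinate }i\text{ of level below }m.\tag{20}$$
We argue by induction on $m$. Suppose first that $w'\ge1/8$. Some coordinate $i$ in its block then has $\partial_i^2w'=-8/b_{m-1}$, and $(\partial_iw')^2\le C/b_{m-1}$.

If $w'>1/5$, then locally $F_m=c_1M\Theta(w')+F'$. By induction, either a lower coordinate already has second derivative at most $-2$, or the coefficient $\chi$ of $F'$ equals 1. In the latter case $\partial_i^2F'=-8$, while $\partial_i^2\Theta(w')\le0$.

If $1/8\le w'\le1/5$, regard $F_m$ as a function of $w'$, with the other blocks fixed. Its first derivative is at least $(c_1-C)M$, and its second is at most $CM$ in absolute value. Here $C$ does not depend on $c_1$, and $M\ge b_{m-1}$. Hence $\partial_i^2F_m\le-2$ if $c_1$ is large.

Finally, if $w'<1/8$, then locally $F_m$ differs from the inner bracket by a function of $w'$ alone. The same argument then applies to $w''$. This proves (20).

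(iii) *Derivatives.* A lock of level $p$ has gradient $O(b_p^{-1/2})$ and Hessian $O(b_p^{-1})$ in norm. Let $\nabla_p$ denote differentiation in the coordinates of level $p$. We claim that, uniformly in $m$,
$$\|\nabla_pF_m\|\le C\sqrt{b_p},\qquad \|\nabla_p\nabla_qF_m\|\le C'\sqrt{b_p/b_q}\quad(p\le q).\tag{21}$$
Write $F_m=P+\lambda'F'+\lambda''F''$. Here $P$ depends only on levels $m-1$ and $m$. The weights $\lambda',\lambda''$ are nonnegative, have sum at most 1, and depend only on level $m-1$.

Bounds involving only levels up to $m-2$ are therefore inherited with the same constants. Bounds involving only levels $m-1$ and $m$ follow directly from (19). For $p\le m-2$ and $q=m$, the mixed derivative vanishes.

For $p\le m-2$ and $q=m-1$, differentiating a weight contributes $O(\sqrt{b_p/b_{m-1}})$, by the first bound in (21). The remaining terms $\nabla_p\nabla_{m-1}F'$ and $\nabla_p\nabla_{m-1}F''$ vanish unless $p=m-2$, in which case they are $O(1)$ by the direct estimate. This proves (21).

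Summing geometric series in (21) gives $\|H\|\le L_0$. Each step of the recursion increases the bound on third derivatives by at most $C\sqrt k\,b_0^{-3/2}$, so $H$ is $2^{CD}$-Lipschitz. Take $D=\lfloor c'\sqrt n\rfloor$ with $c'$ small. Then the blocks fit in $\mathbb R^n$, and (a) holds.

(iv) *Information.* Order the $R=2^{D+1}-1$ locks recursively: first those of $F'$, then those of $F''$, and then $w$. Let $f^{(t)}$ be obtained from $f$ by replacing locks $t+1,\dots,R$ with the constant 1.

If locks $t,\dots,R$ are closed at $x$, then $f=f^{(t)}$ near $x$. This follows by induction from (19). If lock $t$ belongs to $F'$, the outer bracket reduces to $F'$. If it belongs to $F''$, the inner bracket reduces to $F''$.

Consider a method making $R-2$ evaluations, and regard its output as point number $R-1$. Simulate it by answering evaluation $t$ with $f^{(t)}$. Its $t$-th point is then independent of locks $t,\dots,R$. With probability at least $1-R^2e^{-k/8}\ge2/3$, these locks are closed at the $t$-th point for every $t\le R-1$.

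In this event the simulation agrees with the real run. Lock $R-1$, which is the lock $w''$ of $F_D$, is closed at the output, so (20) applies there. Averaging over the phases gives a fixed $f$ satisfying (b). Since $R-2\ge2^{c\sqrt n}$ for a suitable $c>0$, the proof is complete. ¤
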